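\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ws}{w^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Asymptotic Performance\\
of the Generalized Margin Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

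\begin{abstract}
The generalized margin maximizer (GMM) minimizes a convex potential over all
linear classifiers that separate the training data with unit margin. Salehi,
Abbasi and Hassibi described its high-dimensional behavior on Gaussian data by
five nonlinear equations. We give a short proof of their theorem, including the
existence and uniqueness of the solution of the equations, and we make explicit
the normalizations that the statement needs. The proof neither computes the
optimal value of the program nor reduces it to a scalar min-max problem. It
selects a single sublevel set of the potential, and shows that this set contains
feasible classifiers and that all of them have the predicted statistics. No
separability, strong convexity or Lipschitz bound is asked of the potential. We
also determine exactly the potentials for which the equations are solvable.
These include all norms.
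\end{abstract}

\section{Introduction}

When a dataset is linearly separable, many hyperplanes fit it perfectly, and the
test error depends on which one is chosen. The support vector machine chooses by
the Euclidean norm. If the true parameter is sparse, binary or otherwise
structured, another convex potential may do better. Salehi, Abbasi and
Hassibi~\cite{SAH} call the resulting classifier the generalized margin
maximizer. Their main theorem \cite[Theorem~2]{SAH} says that, in high
dimension, it behaves like a proximal operator applied to a noisy copy of the
true parameter. This paper gives a simpler proof of that theorem.

\subsection{Prior work}

The Euclidean case was analyzed in~\cite{MRSY,DKT}, and the $\ell_q$ norms with
$1\le q\le 2$ in~\cite{LS}. These works and~\cite{SAH} rest on Gordon's
inequality~\cite{Gordon} and its two-sided form, the convex Gaussian min-max
theorem (CGMT)~\cite{Stojnic,TOH}. Non-separable penalties are treated
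in~\cite{Loureiro}, under a growth bound on the subgradients of the loss, and
in~\cite{ZLTL}, for smooth Lipschitz losses. A hard margin constraint meets
neither condition. For a general potential we know of no argument other than
that of~\cite{SAH}.

Several of our ideas come from earlier work. Reading fixed-point equations as
the optimality conditions of a convex program in a Hilbert space is due to
Montanari, Ruan, Sohn and Yan~\cite{MRSY}, and was developed in~\cite{CMW,BK}.
Using the curvature of the auxiliary cost around a proximal point to discard
vectors with the wrong statistics comes from the Lasso analyses~\cite{MM,CMW}.
Our feasibility test applies Gordon's inequality twice, which is the idea behind
the CGMT. Related tests for cones appear in~\cite{HR}, and related one-sided
bounds for the square root of a risk appear in~\cite{ZDKS}.

\subsection{Summary of contributions}

The argument in~\cite{SAH} applies the CGMT to the Lagrangian and reduces the
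auxiliary problem to five scalars. It introduces splitting variables, exchanges
minima and maxima of a function that is not convex-concave by appeal
to~\cite{TAH}, passes to the limit in a Moreau envelope, and differentiates five
times. It leaves aside the compactness and the strict gap that the CGMT
requires, as well as the uniqueness of the solution. The complete proofs for
special potentials~\cite{MRSY,LS}, which also allow non-isotropic features, go
through empirical fixed-point equations and their uniform convergence.

Our proof has no scalar reduction, no Moreau envelope and no empirical
fixed-point equation. The main new point is to keep the potential $\psi$ out of
the Gaussian comparison. One explicit random function $L$, which does not
involve $\psi$, decides whether a convex set contains a feasible classifier. By
the intermediate value theorem we choose a sublevel set of $\psi$ on which the
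minimum of $L$ is slightly negative. This set contains a feasible point, and
hence the GMM. A midpoint inequality for $L$ then identifies the statistics of
all its feasible points. As a result we need no bound on the dual variables and
no estimate on the size or continuity of $\psi$. We use no lemma
of~\cite{SAH} and do not invoke the CGMT. The case of Gordon's inequality that
we need is proved in a few lines.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:main} states
the theorem. Section~\ref{sec:structures} checks its hypotheses for the
classifiers studied in~\cite{SAH}. The theorem is proved in
Appendix~\ref{app:main}, with three short lemmas from Appendix~\ref{app:tools}.
Appendix~\ref{app:extra} proves two complements that the theorem does not use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

For $u,v\in\R^d$ we use the \emph{normalized} inner product and norm
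\[
\ip uv=\frac{u^Tv}{d},\qquad |u|=\frac{\|u\|_2}{\sqrt d}.
\]
Lipschitz constants and gradients on $\R^p$ and $\R^n$ refer to this norm. The
subdifferential $\partial\psi$ and the proximal operator
$\Prox_{t\psi}(v)=\arg\min_w\{\psi(w)+\|w-v\|_2^2/(2t)\}$ keep their usual
meaning. For convex $\psi:\R^p\to\R$, each $\partial\psi(w)$ is nonempty and
compact, the proximal operator is $1$-Lipschitz, and
\begin{equation}\label{eq:prox}
\Prox_{t\psi}(v)=w\iff v\in w+t\,\partial\psi(w).
\end{equation}
A $\Rad(s)$ variable equals $1$ with probability $s$ and $-1$ otherwise.
Positive parts of vectors are taken entrywise, and $[v]_N$ is $v$ with its
entries clipped to $[-N,N]$. We write ``w.h.p.'' for ``with probability tending
to one'', and $o_P(1)$ for a term that tends to zero in probability. A minimum
over the empty set is $+\infty$.

\subsection{Mathematical setup}

Fix $\kappa,\delta>0$ and a non-decreasing link $\rho:\R\to[0,1]$, and let
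$n,p\to\infty$ with $p/n=\delta$. The parameter $\ws\in\R^p$ has law $\Pi$, with
$\E|\ws|^2=\kappa^2$. This covers both $|\ws|=\kappa$, as in the theorem
of~\cite{SAH}, and i.i.d.\ entries, as in its examples. The features
$x_1,\dots,x_n$ are i.i.d.\ $\mathcal N(0,I_p/p)$ and independent of $\ws$.
Given these, the labels $y_i\sim\Rad(\rho(x_i^T\ws))$ are independent. For a
convex potential $\psi:\R^p\to\R$, a GMM is any solution $\hat w$ of
\begin{equation}\label{eq:gmm}
\min_{w\in\cC}\psi(w),\qquad
\cC=\{w\in\R^p:\ y_ix_i^Tw\ge1\text{ for }1\le i\le n\}.
\end{equation}
Both $\psi$ and $\Pi$ depend on $p$. Throughout, $h\sim\mathcal N(0,I_p)$ is
independent of $\ws$ and of the data.

\section{Main Results}\label{sec:main}

The link enters through the summary functional $c_\kappa$ of~\cite{SAH}. We
mostly work with its square root.

\begin{defn}\label{def:f}
Let $Z_1,Z_2$ be independent standard normals, let $Y\sim\Rad(\rho(\kappa Z_1))$
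given $(Z_1,Z_2)$, and put $Q=Z_1Y$. Define
\[
f(a,\sigma)=\big(\E(1-aQ-\sigma Z_2)_+^2\big)^{1/2},\qquad
c_\kappa(\alpha,\sigma)=f(\kappa\alpha,\sigma)^2,\qquad
\delta^*=\inf_{\alpha\ge0,\ \sigma>0}\frac{c_\kappa(\alpha,\sigma)}{\sigma^2}.
\]
Given a unit vector $e$ of a real Hilbert space, write any vector as
$w=ae+w^\perp$ with $w^\perp\perp e$, and let $\sigma$ be the norm of $w^\perp$.
We call $(a,\sigma)$ the \emph{coordinates} of $w$ and set
$\Phi_e(w)=f(a,\sigma)$.
\end{defn}

\subsection{A nonlinear system of equations}

The system of~\cite{SAH} has unknowns $\alpha,\gamma\in\R$ and
$\sigma,\beta,\tau>0$. With
\begin{equation}\label{eq:Gamma}
W=\Gamma(\ws,h):=\Prox_{\sigma\tau\psi}\big((\alpha-\sigma\tau\gamma)\ws
+\beta\sigma\tau\sqrt\delta\,h\big),
\end{equation}
it reads
\begin{equation}\label{eq:system}
\begin{cases}
\E\ip{\ws}{W}=\alpha\kappa^2,\\[2pt]
\E\ip hW=\sqrt{c_\kappa(\alpha,\sigma)/\delta},\\[2pt]
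\E|W|^2=\alpha^2\kappa^2+\sigma^2,\\[2pt]
\partial_\alpha c_\kappa(\alpha,\sigma)
 =\frac{2\kappa^2\gamma}{\beta}\sqrt{c_\kappa(\alpha,\sigma)},\\[2pt]
\partial_\sigma c_\kappa(\alpha,\sigma)
 =\frac{2}{\beta\tau}\sqrt{c_\kappa(\alpha,\sigma)}.
\end{cases}
\end{equation}

For some convex potentials, such as $\psi=0$, this system has no solution. To
identify them, let $\cH$ be the Hilbert space of square-integrable
$\R^p$-valued functions of $(\ws,h)$, with inner product $\E\ip{W}{W'}$. The
vectors $\bar e=\ws/\kappa$ and $h$ are orthonormal in $\cH$. Consider the
convex program
\begin{equation}\label{eq:lift}
\min_{W\in\cH}\ \Psi(W):=\tfrac1p\E\psi(W)\qquad\text{s.t.}\qquad
\cL(W):=\Phi_{\bar e}(W)-\sqrt\delta\,\E\ip hW\le0 .
\end{equation}
Since $\psi$ has an affine minorant, $\Psi$ is well defined with values in
$(-\infty,\infty]$.

\begin{defn}\label{def:deg}
Given $\Pi$, $\rho$ and $\delta$, the potential $\psi$ is \emph{degenerate} if
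\begin{itemize}
\item[(i)] some unconstrained minimizer of $\Psi$ satisfies $\cL\le0$, or
\item[(ii)] some nonzero $U\in\cH$ satisfies $\Psi(sU)\le\Psi(0)$ and
$\cL(sU)\le\cL(0)$ for all $s>0$.
\end{itemize}
\end{defn}

\begin{rem}\label{rem:norm}
A potential with a unique minimizer $w_0$, for instance a norm, is never
degenerate. The only minimizer of $\Psi$ is then the constant $w_0$, and
$\cL(w_0)=\Phi_{\bar e}(w_0)>0$. Moreover $\psi$ grows at least linearly, so
$\Psi(sU)\to\infty$ as $s\to\infty$ whenever $U\ne0$.
\end{rem}

Nothing is lost by excluding degenerate potentials, as we prove in
Appendix~\ref{app:extra}.

\begin{prop}\label{prop:deg}
If $\delta>\delta^*$ and $\psi$ is degenerate, then~\eqref{eq:system} has no
solution.
\end{prop}

\subsection{Asymptotic performance of GMM}

The theorem concerns a locally Lipschitz performance measure
$F:\R^p\times\R^p\to\R$. The statement in~\cite{SAH} does not say how $F$, $\Pi$
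and the solution of~\eqref{eq:system} may vary with $p$, and it is false if they
vary freely. We use the following conventions, which
Remark~\ref{rem:hyp} justifies.
\begin{itemize}
\item[(H1)] On each set $\{|u|,|v|\le M\}$, the function $F$ is bounded and
Lipschitz with constants independent of $p$. The variables
$F(\Gamma(\ws,h),\ws)$ are uniformly integrable.
\item[(H2)] The law $\Pi$ concentrates: $\sup_\phi\Var\phi(\ws)\to0$, where
$\phi$ ranges over the $1$-Lipschitz functions.
\item[(H3)] The components $\alpha,\sigma$ of the solution
of~\eqref{eq:system} stay bounded as $p\to\infty$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\delta>\delta^*$, and let $\psi$ be convex and not degenerate.
\begin{itemize}
\item[(a)] For every $p$, the system~\eqref{eq:system} has exactly one solution.
\item[(b)] Define $\Gamma$ by~\eqref{eq:Gamma} at this solution, and assume
{\rm(H1)--(H3)}. Then~\eqref{eq:gmm} has a solution w.h.p., and, uniformly over
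all its solutions $\hat w$,
\begin{equation}\label{eq:main}
F(\hat w,\ws)=\E\big[F(\Gamma(\ws,h),\ws)\big]+o_P(1).
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) holds
because~\eqref{eq:system} is the optimality condition of~\eqref{eq:lift}.
Part (b) holds because the constraint function of~\eqref{eq:lift}, with the
expectations over $(\ws,h)$ removed, detects which sets meet $\cC$.

\begin{rem}\label{rem:hyp}
Conditions (H2) and (H3) are themselves instances of the convergence asserted
in~\cite{SAH}. When $|\ws|=\kappa$, condition (H2) is~\eqref{eq:main} for the
functions $F(u,v)=\phi(v)-\phi(0)$. Condition (H3) says that the predicted value
$\alpha^2\kappa^2+\sigma^2$ of $F(u,v)=|u|^2$ stays bounded, as it must if it is
to have a limit.

Condition (H1) fixes the meaning of ``locally Lipschitz''. The unnormalized norm
cannot be used, since $F(u,v)=v_1$ violates~\eqref{eq:main} when $\ws$ is
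uniform on $\{\pm\kappa\}^p$. Some integrability is also needed, since
$F=\exp(|u|^4)$ has infinite predicted value when $\psi=\frac12\|\cdot\|_2^2$.
The proof shows that uniform integrability is automatic if
$|F(u,v)|\le C(1+|u|^2+|v|^2)$.
\end{rem}

\begin{rem}
The proof of (b) uses the first three equations of~\eqref{eq:system} only up to
$o(1)$. So (b) also holds for a fixed quintuple that solves the system in the
limit $p\to\infty$.
\end{rem}

\subsection{Generalization error}

Let $GE_{\hat w}$ be the probability that $x^T\hat w$ and $x^T\ws$ have
different signs, for a fresh feature vector $x$.

\begin{cor}\label{cor:ge}
If $\delta>\delta^*$, $\psi$ is not degenerate, and {\rm(H2)} and {\rm(H3)}
hold, then
\[
GE_{\hat w}=\frac1\pi\arccos
\frac{\kappa\alpha}{\sqrt{\kappa^2\alpha^2+\sigma^2}}+o_P(1).
\]
\end{cor}

\begin{proof}
By rotation invariance, $\pi\,GE_{\hat w}$ is the angle between $\hat w$ and
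$\ws$. Apply~\eqref{eq:main} to $\ip uv$, $|u|^2$ and $|v|^2$. The denominator
stays away from zero by (H3) and~\eqref{eq:sigma} below.
\end{proof}

\section{GMM for Various Structures}\label{sec:structures}

The hypotheses are easy to check in the usual models. The next lemma is proved
in Appendix~\ref{app:extra}.

\begin{lem}\label{lem:examples}
Let $\delta>\delta^*$, and let the entries of $\ws$ be i.i.d.\ from a fixed law
with second moment $\kappa^2$. Then {\rm(H2)} holds. Moreover, a convex $\psi$
is not degenerate and satisfies {\rm(H3)} in each of the following cases:
\begin{enumerate}
\item $\psi(w)=\sum_j\tilde\psi(w_j)$, for a fixed $\tilde\psi$ with a unique
minimizer;
\item a positive multiple of $\psi$ lies between $\|\cdot\|_1/p$ and
$\|\cdot\|_\infty$.
\end{enumerate}
\end{lem}

The max-margin classifier ($\ell_2$-GMM) and the sparse classifier
($\ell_1$-GMM) fall under the first case. The binary classifier
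($\ell_\infty$-GMM) falls under the second, as do all $\ell_q$ norms and the
block norm $\sum_b\sqrt{p_b}\,\|w_b\|_2$ with disjoint blocks of sizes $p_b$.
Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:ge} apply, for every
$\delta>\delta^*$, to the three classifiers of~\cite{SAH} under each of its
Gaussian, sparse and binary priors.

\section{Conclusion and Future Directions}

The behavior of the GMM follows from two properties of the root squared-hinge
risk $\Phi_e$. After a Gaussian linear term is subtracted, it decides which
convex sets contain a feasible classifier. It is also uniformly convex on balls,
with a modulus that does not depend on the dimension. The potential only
supplies a nested family of convex sets. It would be interesting to obtain sharp
rates in the same way, and to extend the argument to correlated features.

\begin{thebibliography}{99}\small

\bibitem{BK} P.~C. Bellec and T.~Koriyama. Existence of solutions to the
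nonlinear equations characterizing the precise error of M-estimators.
arXiv:2312.13254.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{CMW} M.~Celentano, A.~Montanari and Y.~Wei. The Lasso with general
Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}
51, 2023.

\bibitem{DKT} Z.~Deng, A.~Kammoun and C.~Thrampoulidis. A model of double
descent for high-dimensional binary linear classification. arXiv:1911.05822.

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and
applications. \emph{Israel J. Math.} 50:265--289, 1985.

\bibitem{HR} Q.~Han and H.~Ren. Gaussian random projections of convex cones:
approximate kinematic formulae and applications. arXiv:2212.05545.

\bibitem{Kahane} J.-P. Kahane. Une in\'egalit\'e du type de Slepian et Gordon
sur les processus gaussiens. \emph{Israel J. Math.} 55:109--110, 1986.

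\bibitem{LS} T.~Liang and P.~Sur. A precise high-dimensional asymptotic theory
for boosting and minimum-$\ell_1$-norm interpolated classifiers.
arXiv:2002.01586.

\bibitem{Loureiro} B.~Loureiro, C.~Gerbelot, H.~Cui, S.~Goldt, F.~Krzakala,
M.~M\'ezard and L.~Zdeborov\'a. Learning curves of generic features maps for
realistic datasets with a teacher-student model. arXiv:2102.08127.

\bibitem{Luenberger} D.~G. Luenberger. \emph{Optimization by Vector Space
Methods}. Wiley, 1969.

\bibitem{MM} L.~Miolane and A.~Montanari. The distribution of the Lasso: uniform
control over sparse balls and adaptive parameter tuning. arXiv:1811.01212.

\bibitem{MRSY} A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization
error of max-margin linear classifiers: high-dimensional asymptotics in the
overparametrized regime. arXiv:1911.01544.

\bibitem{SAH} F.~Salehi, E.~Abbasi and B.~Hassibi. The performance analysis of
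generalized margin maximizer (GMM) on separable data. \emph{ICML}, 2020.
arXiv:2010.15379.

\bibitem{Stojnic} M.~Stojnic. A framework to characterize performance of LASSO
algorithms. arXiv:1303.7291.

\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. Precise error analysis
of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform.
Theory} 64, 2018.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear
regression: a precise analysis of the estimation error. \emph{COLT}, 2015.

\bibitem{ZLTL} T.~Zhang, C.~Louart, M.~Tiomoko and Z.~Liao. An asymptotic
one-sample surrogate for non-Gaussian ERM with general convex regularization.
arXiv:2611.27754.

\bibitem{ZDKS} L.~Zhou, Z.~Dai, F.~Koehler and N.~Srebro. Uniform convergence
with square-root Lipschitz loss. arXiv:2306.13188.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

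The proof has three steps.
\begin{enumerate}
\item We identify~\eqref{eq:system} with the optimality condition
of~\eqref{eq:lift}. This gives (a).
\item We find a test for whether a set meets $\cC$.
\item We apply the test to one sublevel set of $\psi$. This gives (b).
\end{enumerate}
The assumption $\delta>\delta^*$ is used only to fix numbers $a_0$ and
$\sigma_0>0$, independent of $p$, with $f(a_0,\sigma_0)<\sqrt\delta\,\sigma_0$.
Thus
\begin{equation}\label{eq:slater}
W_0:=a_0\bar e+\sigma_0h\qquad\text{satisfies}\qquad
\cL(W_0)=f(a_0,\sigma_0)-\sqrt\delta\,\sigma_0=:-\eta_0<0 .
\end{equation}
The properties of $f$ and $\Phi_e$ that we use are in Lemma~\ref{lem:risk}.

\subsection{Solving the nonlinear system}\label{app:system}

Put $a=\kappa\alpha$, and let $f_a,f_\sigma$ be the partial derivatives of $f$
at $(a,\sigma)$. The last two equations of~\eqref{eq:system} say that
\begin{equation}\label{eq:last}
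\kappa\gamma=\beta f_a,\qquad 1/\tau=\beta f_\sigma .
\end{equation}
Given these, the argument of the proximal operator in~\eqref{eq:Gamma} is
\begin{equation}\label{eq:V}
V=\Big(a-\frac{\sigma f_a}{f_\sigma}\Big)\bar e
+\frac{\sqrt\delta\,\sigma}{f_\sigma}\,h ,
\end{equation}
and by~\eqref{eq:prox} the relation $W=\Prox_{\sigma\tau\psi}(V)$ is equivalent
to
\begin{equation}\label{eq:xi}
\beta\xi\in\partial\psi(W),\qquad
\xi:=\sqrt\delta\,h-f_a\bar e-f_\sigma\frac{W-a\bar e}{\sigma}.
\end{equation}
The first and third equations say that $(a,\sigma)$ are the coordinates of $W$
in $\cH$, in which case $\xi=-\nabla\cL(W)$. The second then says that
$\cL(W)=0$. So a solution of~\eqref{eq:system} gives a pair $(W,\beta)$ with
\begin{equation}\label{eq:kkt}
\beta>0,\qquad\cL(W)=0,\qquad
-\beta\nabla\cL(W)\in\partial\psi(W)\ \text{ a.s.}
\end{equation}
Conversely, if $\cL(W)\le0$, the coordinates of $W$ satisfy
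\begin{equation}\label{eq:sigma}
0<f(a,\sigma)\le\sqrt\delta\,\E\ip hW\le\sqrt\delta\,\sigma .
\end{equation}
Hence $\sigma>0$, $f_\sigma>0$, and $\cL$ is differentiable at $W$. Every pair
satisfying~\eqref{eq:kkt} therefore gives a solution of~\eqref{eq:system}, with
$\gamma$ and $\tau$ defined by~\eqref{eq:last}.

\paragraph{Existence.}
The function $\cL$ is convex and continuous. The function $\Psi$ is convex, and
lower semicontinuous by Fatou's lemma. So both are weakly lower semicontinuous.
For large $M$, the point $[W_0]_M$ has $\cL<0$ and $\Psi<\infty$.

Let $(W_k)$ be a minimizing sequence for~\eqref{eq:lift}, and suppose that it is
unbounded. Along a subsequence, $\|W_k\|_\cH\to\infty$ and
$U_k=W_k/\|W_k\|_\cH$ converges weakly to some $U$. Since $\Psi(W_k)$ and
$\cL(W_k)$ are bounded above, convexity gives
\[
\limsup_k\Psi(sU_k)\le\Psi(0),\qquad\limsup_k\cL(sU_k)\le\cL(0)
\qquad\text{for all }s>0 .
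\]
Case (ii) of Definition~\ref{def:deg} is excluded, so $U=0$. But then
$\cL(U_k)\to f(0,1)>f(0,0)=\cL(0)$, a contradiction. Thus $(W_k)$ is bounded,
and a weak limit point $W$ solves~\eqref{eq:lift}.

The multiplier rule (Appendix~\ref{app:tools}) gives $\beta\ge0$ such that $W$
minimizes $\Psi+\beta\cL$ and $\beta\cL(W)=0$. Case (i) is excluded, so
$\beta>0$ and $\cL(W)=0$. With $\xi=-\nabla\cL(W)$, first-order optimality reads
\[
\Psi(W')\ge\Psi(W)+\beta\,\E\ip{\xi}{W'-W}\qquad\text{for all }W'\in\cH .
\]
For $w\in\mathbb Q^p$, take $W'=w$ on the event
$\{\psi(w)<\psi(W)+\beta\xi^T(w-W)\}$ and $W'=W$ elsewhere. This shows that the
event is null. As $\psi$ is continuous, \eqref{eq:kkt} follows.

\paragraph{Uniqueness.}
Let $(W,\beta)$ satisfy~\eqref{eq:kkt}. Taking expectations in the subgradient
inequality shows that $\Psi(W)$ is finite and that $W$ minimizes
$\Psi+\beta\cL$. It is the only minimizer, because $\cL$ is strictly convex.
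Since $\cL(W)=0$, it is also the only solution of~\eqref{eq:lift}. This
determines $W$, and with it $\alpha$, $\sigma$ and $V$.

The potential is not constant, since otherwise $W$ would minimize $\cL$,
contrary to~\eqref{eq:slater}. The vector $V$ has full support in $\R^p$, so the
identity $W=\Prox_{\sigma\tau\psi}(V)$ determines the continuous map
$\Prox_{\sigma\tau\psi}$. By~\eqref{eq:prox} it determines the compact sets
$\sigma\tau\,\partial\psi(w)$. One of them is not $\{0\}$, and this determines
$\tau$. Finally, \eqref{eq:last} determines $\beta$ and $\gamma$. This proves
(a).

\subsection{Testing a set for feasibility}

We now work in $\R^p$. Let $e=\ws/|\ws|$, or any unit vector if $\ws=0$, and
define
\[
L(w)=\Phi_e(w)-\sqrt\delta\,\ip hw,\qquad B=\{w\in\R^p:\ |w|\le R\}.
\]

\begin{lem}\label{lem:test}
Assume that $|\ws|=\kappa+o_P(1)$, and fix $R,\eta>0$. Let $K\subset B$ be a
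compact set that depends (measurably) only on $\ws$.
\begin{itemize}
\item[(i)] If $\min_KL\ge\eta$ w.h.p., then $K\cap\cC=\emptyset$ w.h.p.
\item[(ii)] If $K$ is convex and $\min_KL\le-\eta$ w.h.p., then
$K\cap\cC\ne\emptyset$ w.h.p.
\end{itemize}
\end{lem}

\begin{proof}
Let $q_i=y_ix_i^Te$. Given $\ws$, the part of $x_i$ orthogonal to $e$ is a
centered Gaussian vector independent of $(x_i^Te,y_i)$. So the vector
$(1-y_ix_i^Tw)_{i\le n}$ can be realized as
\[
r(w)=\mathbf 1-\ip we\,q+Gw^\perp/\sqrt p ,
\]
where $G$ is an $n\times p$ standard Gaussian matrix independent of $(\ws,q)$.
Then $\cC=\{w:r(w)\le0\}$. Let $\cU=\{u\in\R^n_+:|u|=1\}$. With fresh standard
Gaussians $z\in\R$ and $g\in\R^n$, define on $K\times\cU$
\begin{align*}
D(w,u)&=\ip{u}{r(w)}+z\,|w^\perp|/\sqrt n,\\
A(w,u)&=\big\langle u,\ \mathbf 1-\ip we\,q+|w^\perp|\,g\big\rangle
-\sqrt\delta\,\ip{h}{w^\perp}.
\end{align*}
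Given $(\ws,q)$, these Gaussian processes have the same mean. At two points
$(w,u)$ and $(v,u')$, the covariance of $D$ minus that of $A$ is
\[
\frac1n\big(1-\ip{u}{u'}\big)
\big(|w^\perp||v^\perp|-\ip{w^\perp}{v^\perp}\big).
\]
This is nonnegative, and it vanishes if $w=v$ or $u=u'$. So
Lemma~\ref{lem:gordon} applies conditionally, with either variable as the outer
index. Note that the term containing $z$ is $o_P(1)$ uniformly on $B$.

Given $\ws$, the $q_i$ are i.i.d.\ with density
$\varphi(s)[\rho(ks)+1-\rho(-ks)]$, where $k=|\ws|$ and $\varphi$ is the
standard normal density. This density is at most $2\varphi$. Since $\rho$ is
monotone, it converges almost everywhere to the density of $Q$ as $k\to\kappa$.
Chebyshev's inequality therefore gives
$|(\mathbf 1-aq+\sigma g)_+|=f(a,\sigma)+o_P(1)$ for each $(a,\sigma)$. The left
side is Lipschitz in $(a,\sigma)$ with constant $|q|+|g|=2+o_P(1)$, so the
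convergence is uniform on compact sets. Now $\max_{u\in\cU}\ip ub=|b_+|$
whenever $b_+\ne0$. As $f>0$ and $\ip he=o_P(1)$, we obtain
\[
\sup_{w\in B}\Big|\max_{u\in\cU}A(w,u)-L(w)\Big|=o_P(1).
\]

(i) W.h.p.\ $\min_w\max_uA>\eta/2$, so w.h.p.\ $\min_w\max_uD\ge\eta/2$. Hence
w.h.p.\ every $w\in K$ has $\ip u{r(w)}>0$ for some $u\in\cU$, and so lies
outside $\cC$.

(ii) W.h.p.\ $\min_u\max_w(-A)\ge\max_w\min_u(-A)>\eta/2$, so w.h.p.\
$\min_u\max_w(-D)\ge\eta/2$. Hence w.h.p.\ every $u\in\cU$ has $\ip u{r(w)}<0$
for some $w\in K$. On this event the compact convex set $r(K)$ meets the
nonpositive orthant. Otherwise a separating hyperplane would give $u\in\cU$ with
$\ip u{r(w)}>0$ on all of $K$.
\end{proof}

\subsection{Choosing a sublevel set}

Let $W=\Gamma(\ws,h)$, and let $a,\sigma,\xi$ be as in
Appendix~\ref{app:system}. We use the event
\[
\Omega=\{\kappa/2\le|\ws|\le2\kappa,\ |h|\le2\}.
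\]
Call a function of $(\ws,h)$ \emph{regular} if it is bounded and Lipschitz on
$\Omega$ with constants independent of $p$. By Lemma~\ref{lem:conc},
$|\ws|=\kappa+o_P(1)$, the event $\Omega$ holds w.h.p., and regular functions
concentrate.

\paragraph{The proximal point.}
By (H3) and~\eqref{eq:sigma}, the pair $(a,\sigma)$ stays in a fixed compact
subset of $\{\sigma>0\}$. So the coefficients in~\eqref{eq:V} are bounded, and
$W$ is Lipschitz in $(\ws,h)$ uniformly in $p$. Since $\E|W|^2$ is bounded, it
follows that $|W|\le C(1+|\ws|+|h|)$. Fix $R$, independent of $p$, such that
$|W|,|W_0|\le R-1$ on $\Omega$.

The variables $\ip{\ws}W$, $\ip hW$ and $|W|^2$ are regular and uniformly
integrable. By Lemma~\ref{lem:conc}, the first three equations
of~\eqref{eq:system} hold without the expectations, up to $o_P(1)$. Also
$|e-\bar e|=o_P(1)$. Hence the coordinates of $W$ in $\R^p$ are
$(a,\sigma)+o_P(1)$. The same reasoning applies to $W_0$. Since $f$ is $C^1$,
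\begin{equation}\label{eq:approx}
L(W)=o_P(1),\qquad|\nabla L(W)+\xi|=o_P(1),\qquad L(W_0)=-\eta_0+o_P(1).
\end{equation}
If $\psi(w)\le\psi(W)$, then $\ip{\xi}{w-W}\le0$ by~\eqref{eq:xi}, and convexity
gives $L(w)\ge L(W)+\ip{\nabla L(W)+\xi}{w-W}$. Therefore
\begin{equation}\label{eq:below}
\min\{L(w):\ w\in B,\ \psi(w)\le\psi(W)\}\ge-o_P(1).
\end{equation}

\paragraph{The level.}
Fix $\eps\in(0,1)$, and put $\eta=\min\{\eta_0/2,\ \omega(R,\eps)/4\}$, with
$\omega$ from Lemma~\ref{lem:risk}. For $t\ge t_0:=\min_B\psi$ define
\[
K_t=\{w\in B:\psi(w)\le t\},\qquad\ell_t=\min_{K_t}L,\qquad
m(t)=\E[\ell_t1_\Omega].
\]
On $\Omega$ the vector $e$ is Lipschitz in $\ws$, and the coordinates of any
$w\in B$ are Lipschitz in $e$. So $L(w)$ is regular uniformly in $w\in B$, and
$\ell_t$ is regular uniformly in $t$. By Lemma~\ref{lem:conc},
$\ell_t=m(t)+o_P(1)$ along any deterministic sequence of levels.

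The function $t\mapsto\ell_t$ is convex, and it is right-continuous at $t_0$ by
compactness. It is therefore continuous, and so is $m$, by bounded convergence.
Now~\eqref{eq:below} gives $m(t_0)\ge-o(1)$, while~\eqref{eq:approx} gives
$m(\max_B\psi)\le-\eta_0+o(1)$. For large $p$ we may thus choose a deterministic
$t$ with $m(t)=-\eta$. The set $K=K_t$ is deterministic, compact and convex, and
\begin{equation}\label{eq:level}
\min_KL=-\eta+o_P(1).
\end{equation}
Moreover $W\in K$ w.h.p. Indeed, if $\psi(W)>t$, then $K$ is contained in the
set in~\eqref{eq:below}, and by~\eqref{eq:level} this has vanishing probability.

\paragraph{The midpoint.}
Suppose that $W\in K$. For every $w\in K$ with $|w-W|\ge\eps$, the midpoint of
$w$ and $W$ lies in $K$, so Lemma~\ref{lem:risk} gives
\begin{equation}\label{eq:far}
L(w)\ \ge\ 2\min_KL-L(W)+4\eta\ =\ 2\eta+o_P(1).
\end{equation}
Let $\bar F=\E F(W,\ws)$. Let $\Lambda>0$ be a Lipschitz constant of $F$ on
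$\{|u|\le R,\ |v|\le2\kappa\}$, valid for all $p$. The compact set
\[
S=\big\{w\in K:\ |w|=R\ \text{ or }\ |F(w,\ws)-\bar F|\ge2\Lambda\eps\big\}
\]
depends only on $\ws$. By (H1) and Lemma~\ref{lem:conc},
$F(W,\ws)=\bar F+o_P(1)$. Also $|W|\le R-1$ w.h.p. So w.h.p.\ every point of $S$
is at distance at least $\eps$ from $W$, and~\eqref{eq:far} gives
$\min_SL\ge\eta$ w.h.p.

We apply Lemma~\ref{lem:test}(ii) to $K$, with $\eta/2$ in place of $\eta$, and
Lemma~\ref{lem:test}(i) to $S$. W.h.p., $\cC$ meets $K$ and misses $S$. On this
event the convex set $\cC\cap\{\psi\le t\}$ meets $B$ but not its boundary, so
it lies inside $B$. It thus equals the nonempty compact set $\cC\cap K$.
Consequently~\eqref{eq:gmm} has a solution, and every solution $\hat w$ lies in
$K\setminus S$, so that
\[
|F(\hat w,\ws)-\bar F|<2\Lambda\eps .
\]
Since $\Lambda$ does not depend on $\eps$, this proves (b). \qed

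\section{Proofs of Proposition~\ref{prop:deg} and Lemma~\ref{lem:examples}}
\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:deg}]
Suppose that $(W,\beta)$ satisfies~\eqref{eq:kkt}. The uniqueness argument in
Appendix~\ref{app:system} holds for every convex $\psi$. It shows that $W$
solves~\eqref{eq:lift}, that $W$ is the only minimizer of $\Psi+\beta\cL$, and
that $\psi$ is not constant.

In case (i) of Definition~\ref{def:deg}, $W$ minimizes $\Psi$, so
$\psi(\Prox_{\sigma\tau\psi}(V))=\inf\psi$ a.s. The vector $V$ has full support,
and the proximal map is continuous and, by~\eqref{eq:prox}, onto. Hence $\psi$
is constant, a contradiction. In case (ii), $W+U$ is the limit of
$(1-\frac1s)W+\frac1s(sU)$ as $s\to\infty$. By convexity and lower
semicontinuity it is a second minimizer of $\Psi+\beta\cL$, again a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
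The vectors $\ws$, $\bar e$, $h$ and $W_0$ have i.i.d.\ square-integrable
entries with fixed laws. Clipping at level $N$ moves each of them by at most
$\eps_N$ in $\cH$, where $\eps_N\to0$ does not depend on $p$.

For (H2) we may therefore assume that $\ws\in[-N,N]^p$. Let $d(v,v')$ be the
fraction of entries in which two points of this cube differ. For every $\eps>0$
we have $|v-v'|\le2N\sqrt{d(v,v')}\le\eps+N^2d(v,v')/\eps$. So on the cube a
$1$-Lipschitz $\phi$ is within $\eps$ of
\[
\tilde\phi(v)=\inf_{v'\in[-N,N]^p}\{\phi(v')+N^2d(v,v')/\eps\}.
\]
Changing one entry changes $\tilde\phi$ by at most $N^2/(\eps p)$. The
Efron--Stein inequality gives $\Var\tilde\phi(\ws)\le N^4/(\eps^2p)$, and (H2)
follows.

In both cases $\psi$ has a unique minimizer, so Remark~\ref{rem:norm} applies.
In the first case the proximal operator acts entrywise. The
system~\eqref{eq:system} then does not depend on $p$, which gives (H3).

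In the second case we may assume that
$\|\cdot\|_1/p\le\psi\le\|\cdot\|_\infty$, since rescaling $\psi$ does not
change the solution $W$ of~\eqref{eq:lift}. As $\cL$ is
$(1+\sqrt\delta)$-Lipschitz, $[W_0]_M$ is feasible for some $M$ independent of
$p$. Thus $\E\|W\|_1/p\le\E\psi(W)\le M$. Clipping $\bar e$ and $h$ shows that
$|a|$ and $\E\ip hW$ are at most $NM+\eps_N\|W\|_\cH$. Also
$f(a,\sigma)\ge f(0,\sigma)-|a|\ge\sigma/\sqrt2-|a|$. With~\eqref{eq:sigma} this
gives
\[
\|W\|_\cH\le|a|+\sigma\le\big(1+\sqrt2+\sqrt{2\delta}\big)
\big(NM+\eps_N\|W\|_\cH\big).
\]
Taking $N$ large bounds $\|W\|_\cH^2=\kappa^2\alpha^2+\sigma^2$ uniformly in
$p$.
\end{proof}

\section{Mathematical Tools}\label{app:tools}

Besides elementary convex analysis, we use three textbook facts.
\begin{itemize}
\item \emph{The multiplier rule} \cite[Section~8.3]{Luenberger}. Let $\Psi$ and
$\cL$ be real convex functions on a convex set (here $\{\Psi<\infty\}$), with
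$\cL<0$ somewhere. If $W$ minimizes $\Psi$ subject to $\cL\le0$, then there is
$\beta\ge0$ such that $W$ minimizes $\Psi+\beta\cL$ and $\beta\cL(W)=0$.
\item \emph{The Gaussian Poincar\'e inequality} \cite[Chapter~3]{BLM}. If $\phi$
is $1$-Lipschitz for the normalized norm on $\R^p$, then $\Var\phi(h)\le1/p$.
\item \emph{The Efron--Stein inequality} \cite[Chapter~3]{BLM}, used only in
Lemma~\ref{lem:examples}. If a function of $p$ independent variables changes by
at most $b$ when one variable is changed, then its variance is at most $pb^2$.
\end{itemize}

\subsection{Some useful lemmas}

\begin{lem}\label{lem:risk}
The function $f$ is positive, $C^1$ and $1$-Lipschitz on the Euclidean plane,
and $f_\sigma>0$ for $\sigma>0$. In any real Hilbert space, $\Phi_e$ is
$1$-Lipschitz and strictly convex, with gradient $f_ae+f_\sigma w^\perp/\sigma$
wherever $\sigma>0$. For all $R,\eps>0$ there is $\omega(R,\eps)>0$, independent
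of the space and of $e$, such that
\[
\Phi_e(w)+\Phi_e(w')-2\Phi_e\Big(\frac{w+w'}2\Big)\ge\omega(R,\eps)
\qquad\text{if }\|w\|,\|w'\|\le R\text{ and }\|w-w'\|\ge\eps .
\]
\end{lem}

\begin{proof}
The span of $e,w,w'$ embeds isometrically in Euclidean $\R^3$, with $e$ sent to
the first basis vector. So it suffices to prove the inequalities there, where
$\Phi_e$ becomes
\[
\Phi(\theta)=\|(1-\theta^TX)_+\|_{L^2},\qquad X=(Q,Z_2,Z_3),
\]
with $Z_3$ a further independent standard normal. Since $\E XX^T=I_3$, this
function is $1$-Lipschitz. Since $|Q|=|Z_1|$, the vector $X$ has a density and
gives positive mass to every ball around the origin. In particular $\Phi>0$. By
dominated convergence $\Phi^2$ is $C^1$, and hence so is $\Phi$.

Convexity of the positive part and Minkowski's inequality show that $\Phi$ is
convex. Equality at the midpoint of $\theta$ and $\theta'$ forces
$(1-\theta^TX)_+=s(1-\theta'^TX)_+$ a.s.\ for some $s>0$. Near the origin both
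sides are affine in $X$, and they agree on a set of positive Lebesgue measure.
So $s=1$ and $\theta=\theta'$. Thus $\Phi$ is strictly convex, and compactness
in $\R^3$ gives $\omega$.

Finally, $f(a,\sigma)=\Phi(a,\sigma,0)$ is even and strictly convex in $\sigma$,
so $f_\sigma>0$ for $\sigma>0$. The gradient formula is the chain rule.
\end{proof}

\begin{lem}\label{lem:conc}
Assume {\rm(H2)}. Then $|\ws|\to\kappa$ and $|h|\to1$ in $L^2$. In particular,
$\Omega$ holds w.h.p.\ and $|\ws|^2+|h|^2$ is uniformly integrable. Every
regular $T$ satisfies $T=\E[T1_\Omega]+o_P(1)$. If $T$ is also uniformly
integrable, then $T=\E T+o_P(1)$.
\end{lem}

\begin{proof}
If $T$ is $1$-Lipschitz in each argument on the whole space, then the
Poincar\'e inequality and (H2) give
\[
\Var T=\E\Var(T\mid\ws)+\Var\E[T\mid\ws]\le1/p+o(1).
\]
Applied to $|\ws|$ and $|h|$, whose second moments are $\kappa^2$ and $1$, this
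proves the first claim. A regular $T$ with Lipschitz constant $C$ agrees on
$\Omega$ with a globally bounded and Lipschitz function, namely a truncation of
$\inf_{(v,h')\in\Omega}\{T(v,h')+C|\ws-v|+C|h-h'|\}$. The variance of this
function tends to zero and $\mathbb P(\Omega)\to1$, so
$T=\E[T1_\Omega]+o_P(1)$. Uniform integrability gives $\E[T1_{\Omega^c}]\to0$.
\end{proof}

\subsection{Gordon's inequality}

The following is a special case of Gordon's theorem~\cite{Gordon}. The proof is
Kahane's~\cite{Kahane}.

\begin{lem}\label{lem:gordon}
Let $D$ and $A$ be Gaussian processes with continuous paths and a common mean
$\mu$, on a product $I\times J$ of compact metric spaces. Suppose that
$\Delta_{ij,kl}=\Cov(D_{ij},D_{kl})-\Cov(A_{ij},A_{kl})$ is nonnegative, and
that it vanishes when $i=k$. Then for every $s\in\R$,
\[
\mathbb P\Big(\min_i\max_jD_{ij}\ge s\Big)\ \ge\
\mathbb P\Big(\min_i\max_jA_{ij}>s\Big).
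\]
\end{lem}

\begin{proof}
First let $I$ and $J$ be finite. Let $\chi$ be smooth and non-increasing, equal
to $1$ on $(-\infty,s]$ and to $0$ on $[s+\eps,\infty)$. Put
$\Theta(x)=\prod_i\big(1-\prod_j\chi(x_{ij})\big)$. Each factor is nonnegative,
is non-decreasing, and depends on one row only. Hence
$\partial_{ij}\partial_{kl}\Theta\ge0$ for $i\ne k$. Take $D$ and $A$
independent, and let $X_t=\mu+\sqrt t\,(D-\mu)+\sqrt{1-t}\,(A-\mu)$. Gaussian
integration by parts gives
\[
\frac{d}{dt}\E\Theta(X_t)=\frac12\sum_{i,j,k,l}\Delta_{ij,kl}\,
\E\,\partial_{ij}\partial_{kl}\Theta(X_t)\ge0 .
\]
So $\E\Theta(D)\ge\E\Theta(A)$. As $\eps\to0$, $\Theta$ tends to the indicator
of $\{\min_i\max_jx_{ij}>s\}$, which settles the finite case. In general, apply
this to finite nets of $I$ and $J$ with mesh tending to zero. The min-max values
converge almost surely, and the stated inequality follows by Fatou's lemma.
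\end{proof}

\end{document}
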